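# The critical power in the covariance condition for estimating a mixture component and its derivatives under quadrant dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the $r$-th derivative of one component of a finite mixture with known varying weights, from pairwise positive quadrant dependent observations. All components have a bounded $r$-th derivative and vanish to order $r$ at the endpoints. The target lies in a Besov ball, and the risk is the mean integrated squared error. Chesneau showed that a linear wavelet estimator keeps the rate of the independent case if the bivariate densities are bounded and a sum of covariances weighted by $i^3$ is controlled. We replace $i^3$ by $i^\gamma$ and drop the assumption on the bivariate densities. That estimator then keeps the rate for all weights if and only if $\gamma\ge2$. Some estimator keeps it if and only if $\gamma\ge 2/(2r+1)$. Below these values we find the exact worst-case rates. We also determine the minimax risk for each array of weights with a large effective sample size. This is done within a factor $\log n$, and within a constant if $r\ge1$ and the effective sample size exceeds a suitable power of $\log n$. The lower bounds require large enough radii, and hold even for associated observations with bounded bivariate densities.

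## 1. Introduction

Let $X_1,\dots,X_n$ be random variables such that $X_i$ has the density
$$h_i(x)=\sum_{d=1}^m w_d(i)f_d(x),\qquad x\in[0,1],$$
where

- the weights $w_d(i)$ are known and positive, with $\sum_d w_d(i)=1$ for each $i$;
- the densities $f_1,\dots,f_m$ are unknown.

Given $\nu\in\{1,\dots,m\}$ and an integer $r\ge0$, the goal is to estimate $f_\nu^{(r)}$ when the observations are pairwise positive quadrant dependent (PPQD).

We first recall earlier work. For independent data, Maiboroda [14] introduced coefficients $a_\nu(i)$ that isolate the $\nu$-th component. Wavelet estimators based on them were studied in [16] for $f_\nu$ and in [17] for its derivatives. Put $z_n=n^{-1}\sum_i a_\nu^2(i)$. If $f_\nu^{(r)}$ has smoothness $s$, the mean integrated squared error (MISE) is at most of order
$$(z_n/n)^{2s/(2s+2r+1)}.\tag{1.1}$$
Minimax results for related mixture problems with independent data appear in [1] and [9]. For identically distributed dependent data, see [3], [6], [10] and [18].

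Chesneau [4] combined mixtures and dependence. He obtained (1.1) for PPQD observations with bounded bivariate densities, under the case $\gamma=3$ of the condition
$$\sum_{i=2}^n i^\gamma\sum_{\ell=1}^{i-1}|a_\nu(i)||a_\nu(\ell)|\operatorname{Cov}(X_i,X_\ell)\le Knz_n.\tag{1.2}$$
We know of no lower bound under this condition.

We determine how far this theorem extends. The assumption on bivariate densities can be removed. The power 3 can be lowered to 2 for the estimator of [4], and no further. For $r\ge1$, an estimator that discards the first observations does better: it needs only $\gamma\ge2/(2r+1)$. Below that value no estimator attains (1.1) for all weights. We also find the critical powers for well-conditioned and for periodic weights. For an individual array of weights, a convex program gives the minimax risk within a factor $\log n$, and often within a constant. These statements use the assumptions of [4] on the components, and the lower bounds need large enough radii.

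Section 2 lists the assumptions and Section 3 describes the wavelets. The estimators and the results are in Section 4, and the proofs in Section 5.

## 2. Assumptions

The numbers $r$, $s>0$, $\gamma\ge0$ and $K,C_*,M>0$ are fixed.

**Assumptions on the components.** As in [4], each $f_d$ belongs to $C^r([0,1])$ and satisfies
$$\|f_d^{(r)}\|_\infty\le C_*,\qquad f_d^{(p)}(0)=f_d^{(p)}(1)=0\quad(0\le p\le r).\tag{2.1}$$
Integrating from 0 gives $\|h_i\|_\infty\le C_*$. We also suppose that $f_\nu^{(r)}\in B^s_{2,\infty}(M)$, the ball defined in Section 3.

Let $f_0$ be the density proportional to $x^{r+1}(1-x)^{r+1}$. For the lower bounds we require the radii to be large enough, in the sense that
$$C_*>\|f_0^{(r)}\|_\infty,\qquad M>\|f_0^{(r)}\|_{(s)}.\tag{2.2}$$

**Assumptions on the weights.** Write $w_d=(w_d(i))_{i\le n}$, and let $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ be the Euclidean product and norm. The matrix $\Gamma_n=(\langle w_d,w_{d'}\rangle/n)_{d,d'}$ is assumed invertible. Set
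$$a_\nu(i)=\sum_{d=1}^m(\Gamma_n^{-1})_{\nu,d}\,w_d(i),\qquad u_i=\frac{a_\nu(i)}n,\qquad N=\frac n{z_n}=\frac1{|u|_2^2}.$$
Then $\langle u,w_d\rangle=\mathbf 1_{\{d=\nu\}}$ and $z_n=(\Gamma_n^{-1})_{\nu,\nu}$. In particular $\sum_iu_i=1$ and $N\le n$. We call $N$ the effective sample size.

We distinguish three types of weights.

- **(W1) Arbitrary weights.** There is no further assumption.
- **(W2) Well-conditioned weights.** The smallest eigenvalue of $\Gamma_n$ is at least a fixed $\lambda>0$. Then $|u_i|\le1/(\lambda n)$ and $N\ge\lambda n$.
- **(W3) Periodic weights.** They come from a fixed sequence with a period $T$ in $i$, and $\Gamma_T$ is invertible. Since $\Gamma_n\to\Gamma_T$, they satisfy (W2) for some $\lambda$ and all large $n$.

**Assumptions on $X_1,\dots,X_n$.** The observations are PPQD in the sense of [13]: for $i\ne\ell$ and all $x,y$,
$$H_{i,\ell}(x,y):=\mathbb P(X_i>x,X_\ell>y)-\mathbb P(X_i>x)\mathbb P(X_\ell>y)\ge0.$$
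They also satisfy (1.2). With $c_{i,\ell}=\operatorname{Cov}(X_i,X_\ell)$, this condition reads
$$N\sum_{\ell<i}i^\gamma|u_i||u_\ell|c_{i,\ell}\le K.\tag{2.3}$$
It holds, for instance, if $i^\gamma c_{i,\ell}\le\rho_{i-\ell}$ for $\ell<i$, where $\sum_k\rho_k\le K$.

For given weights, $\mathcal P_\gamma$ denotes the set of all models (components and joint law) satisfying these assumptions. Bivariate densities need not exist.

The subclass $\mathcal A_\gamma\subset\mathcal P_\gamma$ imposes two more requirements. First, $X_1,\dots,X_n$ are associated in the sense of [8]. Second, for $i\ne\ell$, the pair $(X_i,X_\ell)$ has a density $h_{i,\ell}$ with $|h_{i,\ell}(x,y)-h_i(x)h_\ell(y)|\le1$. Upper bounds are proved on $\mathcal P_\gamma$ and lower bounds on $\mathcal A_\gamma$.

## 3. Wavelets and Besov balls

Fix an integer $q>s$. We use the orthonormal scaling functions $\phi_{j,k}$ and wavelets $\psi_{j,k}$ on $[0,1]$ constructed in [5], where $j\ge j_{\min}$ and $0\le k<2^j$. Let $P_j$ be the orthogonal projection onto the span of $(\phi_{j,k})_k$.

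We take the order of the wavelets large enough for the following standard properties to hold. Each $\phi_{j,k}$ belongs to $C^{r+1}([0,1])$ and is supported in an interval of length at most $A2^{-j}$. Moreover,
$$\sup_x\sum_k\big(\phi_{j,k}^{(p)}(x)\big)^2\le C2^{j(2p+1)},\qquad 0\le p\le r+1,\tag{3.1}$$
$$\|h-P_jh\|_2\le C2^{-jq}\|h^{(q)}\|_2,\qquad h\in C^q([0,1]).\tag{3.2}$$

The ball $B^s_{2,\infty}(M)$ consists of the functions $h\in\mathbb L^2([0,1])$ with
$$\|h\|_{(s)}:=\sup_{j\ge j_{\min}}2^{js}\Big(\sum_k\Big(\int_0^1h\psi_{j,k}\Big)^2\Big)^{1/2}\le M.$$
Orthonormality gives
$$\|h\|_{(s)}\le\sup_j2^{js}\|h-P_jh\|_2\le C\|h\|_{(s)}.\tag{3.3}$$

## 4. Estimators and results

For $v\in\mathbb R^n$ with $\langle v,w_\nu\rangle=1$, define the linear estimator
$$\hat f_{j,v}=\sum_{k=0}^{2^j-1}\Big((-1)^r\sum_{i=1}^nv_i\phi_{j,k}^{(r)}(X_i)\Big)\phi_{j,k}.\tag{4.1}$$
For $J\ge2^{j_{\min}}$, let $j(J)$ be the integer with $J/2<2^{j(J)}\le J$. The estimator of [4] corresponds to $v=u$ and $j=j(N^{1/(2s+2r+1)})$.

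For a class $\mathcal C$ of models, put
$$R(\mathcal C)=\inf_{\hat f}\sup_{\mathcal C}\mathbb E\|\hat f-f_\nu^{(r)}\|_2^2,\qquad R_u(\mathcal C)=\inf_{j\ge j_{\min}}\sup_{\mathcal C}\mathbb E\|\hat f_{j,u}-f_\nu^{(r)}\|_2^2.$$
The first infimum is over all estimators. The second quantity is the risk of the estimator of [4] at its best deterministic level.

The positive constants $c$, $C$ and $N_0$ do not depend on $n$, $m$ or the weights, except through $\lambda$ under (W2) and through the periodic sequence under (W3).

Our first result concerns an individual array of weights. Set $\omega_i=N^{1/2}i^{\gamma/2}|u_i|$ and
$$Q_J(v)=\sum_{d\ne\nu}|\langle v,w_d\rangle|+J^{r+1/2}|v|_2+J^{r+3/2}\max_i\frac{|v_i|}{\omega_i},$$
with $0/0=0$ and $x/0=\infty$ for $x>0$. The three terms measure contamination by the other components, sampling noise and dependence. Let
$$e(J)=\min\{Q_J(v):\langle v,w_\nu\rangle=1\}.$$
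We have $0<e(J)\le e(J')\le(J'/J)^{r+3/2}e(J)<\infty$ for $0<J\le J'$. Hence the equation $e(J)=J^{-s}$ has a unique solution $J_*$. Taking $v=u$ shows that
$$J_*\ge(N/4)^{1/(2s+2r+3)}\qquad\text{if }N\ge4.\tag{4.2}$$

**Theorem 4.1.** *Under the assumptions of Section 2, for all weights with $N\ge N_0$,*
$$\frac{c\,J_*^{-2s}}{1+\gamma J_*^{-2r}\log n}\le R(\mathcal A_\gamma)\le R(\mathcal P_\gamma)\le CJ_*^{-2s}.$$
*The upper bound is attained by (4.1), with $j=j(J_*)$ and $v$ a minimizer defining $e(J_*)$.*

The two bounds have the same order if $\gamma=0$. By (4.2), they also do if $r\ge1$ and $N\ge(\log n)^{(2s+2r+3)/(2r)}$. In the remaining cases we leave a gap of order at most $\log n$.

The next two theorems have no such gap. For $0\le b\le2s+2r$, define
$$\kappa(b)=\max\Big\{2s+2r+1,\ \frac{2s+2r+3+b\gamma}{1+\gamma}\Big\}.$$

**Theorem 4.2.** *Work under the assumptions of Section 2. Let $b=2s$ under (W1), $b=s$ under (W2) and $b=0$ under (W3).*

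*(i) If $N\ge N_0$, then $R(\mathcal P_\gamma)\le CN^{-2s/\kappa(b)}$.*

*(ii) For all large $n$, we have $R(\mathcal A_\gamma)\ge cN^{-2s/\kappa(b)}$ in the following sense. Under (W3), this holds for every periodic sequence. Under (W1) and (W2), it holds for some weights with $m=2$ and $z_n\le100$, where $\lambda=1/100$ in the case (W2).*

Under (W1) and (W2), the estimator in (i) is simple. Put $J=N^{1/\kappa(b)}$ and set to zero the $u_i$ with $i\le NJ^{-b}$. Rescale the resulting vector so that $\langle v,w_\nu\rangle=1$, and use the level $j(J)$.

**Theorem 4.3.** *Both parts of Theorem 4.2 hold with $R_u$ in place of $R$ if one takes $b=2(s+r)$ under (W1), and $b=s+r$ under (W2) and (W3). The upper bound is attained at the level $j(N^{1/\kappa(b)})$.*

The equality $\kappa(b)=2s+2r+1$ holds exactly when $\gamma\ge2/(2s+2r+1-b)$. This gives the critical powers.

**Corollary 4.4.** *Work under the assumptions of Section 2, with $\lambda\le1/100$ in (W2). The rate (1.1) is attained on $\mathcal P_\gamma$, for all weights of a given type and all large $N$, if and only if $\gamma$ is at least the value below. The same is true on $\mathcal A_\gamma$.*

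| Weights | Estimator of [4] | Best estimator |
|---|---|---|
| Arbitrary | $2$ | $2/(2r+1)$ |
| Well-conditioned | $2/(s+r+1)$ | $2/(s+2r+1)$ |
| Periodic | $2/(s+r+1)$ | $2/(2s+2r+1)$ |

For example, let $r=s=\gamma=1$. The rate $N^{-2/5}$ is then attainable for all weights. For some weights, the estimator of [4] cannot do better than $N^{-4/11}$ at any deterministic level.

The gap in the first two rows has a simple explanation. Suppose that the early, strongly dependent observations carry a total coefficient $\eta$. They can share a random oscillation of frequency $J$ and amplitude of order one, so keeping them costs $\eta J^r$ in the $r$-th derivative. Discarding them lets the other components leak in, but by (2.1) this costs only $\eta$.

The upper bounds use quadrant dependence only through the identity $\iint|H_{i,\ell}|=|c_{i,\ell}|$. They therefore remain valid when each pair is either positively or negatively quadrant dependent, provided that (2.3) is written with $|c_{i,\ell}|$.

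## 5. Proofs

The constants $c$ and $C$ may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

### 5.1. Tools for the upper bounds

The first lemma replaces the assumption on bivariate densities. Its first bound is Newman's argument [15, Lemma 3], applied to the whole sum over $k$ at once. The second uses smoothing, in the spirit of the inequality $\sup H_{i,\ell}\le Cc_{i,\ell}^{1/3}$ of [2]. Applying that inequality directly would lose a factor $2^j$.

**Lemma 5.1.** *For every model in $\mathcal P_\gamma$ and $i\ne\ell$,*
$$\sum_k\big|\operatorname{Cov}\big(\phi_{j,k}^{(r)}(X_i),\phi_{j,k}^{(r)}(X_\ell)\big)\big|\le C2^{2rj}\min\big(2^{3j}c_{i,\ell},\,2^jc_{i,\ell}^{1/3}\big).$$

**Proof of Lemma 5.1.** For a Lipschitz function $F$, Hoeffding's identity gives
$$\operatorname{Cov}(F(X_i),F(X_\ell))=\iint F'(x)F'(y)H_{i,\ell}(x,y)\,dx\,dy.$$
Since $H_{i,\ell}\ge0$ has integral $c_{i,\ell}$, the Cauchy–Schwarz inequality yields, for any family of Lipschitz functions,
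$$\sum_k|\operatorname{Cov}(F_k(X_i),F_k(X_\ell))|\le c_{i,\ell}\Big\|\sum_k(F_k')^2\Big\|_\infty.\tag{5.1}$$
With (3.1), this proves the first bound. It is the smaller of the two when $c_{i,\ell}\le2^{-3j}$.

Now suppose that $c_{i,\ell}>2^{-3j}$, and put $\delta=Ac_{i,\ell}^{1/3}>A2^{-j}$. For $k\in\mathbb Z$, let $F_k$ equal 1 on $[k\delta,(k+2)\delta]$, vanish outside $[(k-1)\delta,(k+3)\delta]$, and be affine on the two remaining intervals. Then
$$\mathbf 1_{\{|x-y|\le\delta\}}\le\sum_kF_k(x)F_k(y),\qquad\sum_kF_k\le4,\qquad\sum_k(F_k')^2\le2\delta^{-2}\ \text{ a.e.}$$
Also $\mathbb EF_k(X_\ell)\le4C_*\delta$. By (5.1),
$$\mathbb P(|X_i-X_\ell|\le\delta)\le16C_*\delta+2c_{i,\ell}\delta^{-2}\le C\delta.$$
For independent variables with the same marginals, this probability is at most $2C_*\delta$. Finally, the support property and (3.1) give
$$\sum_k|\phi_{j,k}^{(r)}(x)\phi_{j,k}^{(r)}(y)|\le C2^{j(2r+1)}\mathbf 1_{\{|x-y|\le\delta\}}.$$
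Integrating against the joint law and against the product of the marginals gives the second bound. □

**Proposition 5.2.** *Let $\langle v,w_\nu\rangle=1$ and $j=j(J)$. On $\mathcal P_\gamma$, the MISE of $\hat f_{j,v}$ is at most*
$$C\Big[J^{-2s}+\Big(\sum_{d\ne\nu}|\langle v,w_d\rangle|\Big)^2+J^{2r+1}|v|_2^2+J^{2r}\sum_{\ell<i}|v_i||v_\ell|\min\big(J^3c_{i,\ell},Jc_{i,\ell}^{1/3}\big)\Big].\tag{5.2}$$
*In particular, it is at most $C(J^{-2s}+Q_J(v)^2)$.*

**Proof of Proposition 5.2.** As in [17] and [4], integration by parts and (2.1) give
$$\mathbb E\hat f_{j,v}=\sum_d\langle v,w_d\rangle P_jf_d^{(r)}.$$
By (2.1) and (3.3), the first two terms of (5.2) bound the squared bias. Expand the integrated variance as a sum over pairs $(i,\ell)$. By (3.1), the diagonal contributes at most $CJ^{2r+1}|v|_2^2$. Lemma 5.1 bounds the other pairs. This proves (5.2).

For $\ell<i$ we have $\omega_i\omega_\ell\le Ni^\gamma|u_i||u_\ell|$. Thus (2.3) implies
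$$\sum_{\ell<i}|v_i||v_\ell|c_{i,\ell}\le K\max_i(|v_i|/\omega_i)^2,$$
and the last assertion follows. □

### 5.2. Tools for the lower bounds

Fix a nonnegative $g\in C^\infty(\mathbb R)$, supported in $(0,1)$, with $\|g'\|_\infty=1$. For an integer $D\ge1$ and $\sigma\in\{-1,1\}^D$, put
$$g_k(x)=g'\big(2D(x-\tfrac14)-k\big)\quad(0\le k<D),\qquad G_\sigma=\sum_k\sigma_kg_k.$$
The $g_k$ have disjoint supports in $[1/4,3/4]$, integral zero and nonnegative primitives $\int_0^xg_k$. They also satisfy $|\int xg_k(x)\,dx|\le D^{-2}$. Scaling and (3.2) give
$$\|g_k^{(r)}\|_2^2\asymp D^{2r-1},\qquad\|G_\sigma^{(r)}\|_\infty\le CD^r,\qquad\|G_\sigma^{(r)}-P_jG_\sigma^{(r)}\|_2\le CD^r\min\big(1,(D2^{-j})^q\big).\tag{5.3}$$
By (3.3), $\|G_\sigma^{(r)}\|_{(s)}\le CD^{r+s}$. In view of (2.2), there is $c_1>0$ such that
$$\begin{aligned}&f_0+\theta G_\sigma\text{ is a density satisfying (2.1)}&&\text{if }|\theta|\le c_1D^{-r},\\&(f_0+\theta G_\sigma)^{(r)}\in B^s_{2,\infty}(M)&&\text{if }|\theta|\le c_1D^{-r-s}.\end{aligned}\tag{5.4}$$
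Let $c_0=\min(1,\min_{[1/4,3/4]}f_0)$.

**Lemma 5.3.** *Partition $\{1,\dots,n\}$ into groups $S_p$, and let $\xi_{p,k}$ be independent variables with values in $\{-1,1\}$. Given $\xi$, let the $X_i$ be independent with densities*
$$\pi_i=f_0+\sum_k(\alpha_{i,k}+\beta_i\xi_{p,k})g_k,\qquad i\in S_p.$$
*Suppose that $|\alpha_{i,k}|+|\beta_i|\le c_0/2$ and that $\beta_i\beta_\ell\ge0$ within each group. Then the $X_i$ are associated, and $|h_{i,\ell}(x,y)-h_i(x)h_\ell(y)|\le1$ for $i\ne\ell$. Moreover, $c_{i,\ell}\le\beta_i\beta_\ell D^{-3}$ for distinct $i,\ell$ in the same group, and $c_{i,\ell}=0$ for different groups.*

**Proof of Lemma 5.3.** Generate $X_i$ by applying its conditional quantile function to an independent uniform variable $U_i$. Let $\epsilon_p\in\{-1,1\}$ be a common sign of the $\beta_i$ in $S_p$. The primitives of the $g_k$ are nonnegative, so each $X_i$ is a nondecreasing function of the independent variables $U_i$ and $-\epsilon_p\xi_{p,k}$. Nondecreasing functions of independent variables are associated [8].

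Different groups are independent. For distinct $i,\ell\in S_p$, we have
$$h_{i,\ell}(x,y)-h_i(x)h_\ell(y)=\beta_i\beta_\ell\sum_k\operatorname{Var}(\xi_{p,k})g_k(x)g_k(y).$$
This is at most 1 in absolute value. Integrating it against $xy$ gives the covariance bound. □

The next proposition hides a perturbation of the marginals in two ways. One part, $y$, is hidden by sampling noise. The other part, $t$, is hidden by dependence.

**Proposition 5.4.** *Let $J\ge1$, $\theta_\nu=J^{-s}$ and $|\theta_d|\le1$ for all $d$. Suppose that $\sum_d\theta_dw_d=y+t$, with*
$$|y_i|\le1,\qquad|t_i|\le1,\qquad|y|_2^2\le J^{2r+1}.$$
*Let $(S_p)$ be a partition such that $t_it_\ell\ge0$ within each group. Let $\mu_p>0$ satisfy $\sum_p\mu_p^2\le1$ and*
$$N\sum_p\mu_p^{-2}\sum_{\ell<i;\ \ell,i\in S_p}i^\gamma|u_it_i||u_\ell t_\ell|\le K'J^{2r+3}.\tag{5.5}$$
*Put $\tau=\min(1,J^r\min_p\mu_p)$. Then $R(\mathcal A_\gamma)\ge c\tau^2J^{-2s}$, where $c$ may also depend on $K'$.*

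**Proof of Proposition 5.4.** Take $D=\lceil J\rceil$ and $\varepsilon=\varepsilon_0\tau J^{-r}$, where $\varepsilon_0$ is a small constant. For $\sigma\in\{-1,1\}^D$, set
$$f_d=f_0+\varepsilon\theta_dG_\sigma.$$
By (5.4), these components are admissible. Apply Lemma 5.3 with
$$\mathbb E\xi_{p,k}=\sigma_k\mu_p/2,\qquad\alpha_{i,k}=\varepsilon y_i\sigma_k,\qquad\beta_i=2\varepsilon t_i/\mu_p\quad(i\in S_p).$$
This is allowed for small $\varepsilon_0$, since $|\alpha_{i,k}|+|\beta_i|\le3\varepsilon_0$.

The density of $X_i$ is $f_0+\varepsilon(y_i+t_i)G_\sigma=\sum_dw_d(i)f_d$, as required. By (5.5), the left side of (2.3) is at most $4\varepsilon^2D^{-3}K'J^{2r+3}\le4K'\varepsilon_0^2$. All these models therefore belong to $\mathcal A_\gamma$ when $\varepsilon_0$ is small.

Let $\sigma$ and $\sigma'$ differ only in coordinate $k$. The Kullback divergence between the two laws of $(X_i)$ is at most that between the two laws of $(\xi,(X_i))$. Apply the chain rule and bound each term by the corresponding $\chi^2$ divergence. Since $\pi_i\ge c_0/2$ on $[1/4,3/4]$, the total is at most
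$$\sum_p\frac{\mu_p^2}{1-\mu_p^2/4}+\frac2{c_0}\sum_i(2\varepsilon y_i)^2\|g_k\|_2^2\le\frac43+C\varepsilon^2J^{2r}\le C.$$
The functions $g_k^{(r)}$ have disjoint supports. Assouad's lemma [19, Theorem 2.12] and (5.3) now give
$$R(\mathcal A_\gamma)\ge c\sum_k\varepsilon^2\theta_\nu^2\|g_k^{(r)}\|_2^2\ge c\tau^2J^{-2s}.\qquad□$$

We also need unfavourable weights. Take $m=2$ and $\nu=1$, write $w=w_2$, and denote averages over $i\le n$ by a bar. Inverting $\Gamma_n$ gives
$$\det\Gamma_n=\overline{w^2}-\overline w^{\,2},\qquad z_n=\frac{\overline{w^2}}{\det\Gamma_n},\qquad u_i=\frac{\overline{w^2}-w(i)\overline w}{n\det\Gamma_n}.\tag{5.6}$$
The trace of $\Gamma_n$ is at most 1, so its smallest eigenvalue is at least $\det\Gamma_n$.

**Alternating weights.** Let $w(i)$ alternate between $1/4$ and $3/4$. Then $\det\Gamma_n\to1/16$. For large $n$ these weights are of all three types, with $\lambda=1/100$.

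**Family I.** Let $\zeta=\zeta_n\to0$ and $L=\lceil n\zeta^2\rceil\to\infty$. Put $w(i)=1/2$ for $i\le L$ and $w(i)=\zeta$ for $i>L$. Then $\overline w\sim\zeta$, $\overline{w^2}\sim5\zeta^2/4$ and $\det\Gamma_n\sim\zeta^2/4$. By (5.6),
$$z_n\to5,\qquad u_1=\dots=u_L,\qquad\sum_{i\le L}u_i\sim-2\zeta.\tag{5.7}$$

**Family II.** Let $\zeta=\zeta_n\to0$ and $L=\lceil n\zeta\rceil\to\infty$. Put $w(i)=1/2$ for $i\le L$ and $w(i)=\zeta$ for $L<i\le n/2$. For $i>n/2$, put
$$w(i)=w^*:=\sum_{\ell\le n/2}w(\ell)^2\Big/\sum_{\ell\le n/2}w(\ell).$$
Then $w^*\to1/4$ and $\det\Gamma_n\to1/64$, so (W2) holds with $\lambda=1/100$ for large $n$. Since $\overline{w^2}=w^*\overline w$, we obtain
$$u_i=0\quad(i>n/2),\qquad\sum_{i\le L}|u_i|\le C\zeta.\tag{5.8}$$

### 5.3. Proofs of the theorems

**Proof of Theorem 4.1.** Write $J=J_*$. By (4.2), $J\ge2^{j_{\min}}$ if $N_0$ is large. The upper bound then follows from Proposition 5.2.

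For the lower bound we pass to the dual of the convex program, as is customary in optimal recovery [7]. Let $I=\{i:u_i\ne0\}$. By homogeneity,
$$J^{-s}\langle v,w_\nu\rangle\le Q_J(v)\qquad\text{for all }v\text{ supported on }I.$$
On $\mathbb R^I$, the function $Q_J$ is the support function of the compact convex set of vectors $-\sum_{d\ne\nu}\theta_dw_d+y+t$, restricted to $I$, where
$$|\theta_d|\le1,\qquad|y|_2\le J^{r+1/2},\qquad\sum_i\omega_i|t_i|\le J^{r+3/2}.\tag{5.9}$$
By the separation theorem, this set contains the restriction of $J^{-s}w_\nu$. With $\theta_\nu=J^{-s}$, we thus have $\sum_d\theta_dw_d=y+t$ on $I$. Outside $I$, take $y_i=0$ and define $t_i$ by the same equation. This preserves (5.9), because $\omega_i=0$ there.

Next, replace $t_i$ by its projection onto the segment between 0 and $\sum_d\theta_dw_d(i)$, and adjust $y_i$ to keep the sum unchanged. Neither $|t_i|$ nor $|y_i|$ increases, and both are now at most 1.

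Group the indices according to the value of $\lfloor\gamma\log_2i\rfloor$ and according to whether $t_i\ge0$. There are $P\le2+2\gamma\log_2n$ nonempty groups. Put
$$B_p=J^{-r-3/2}\sum_{i\in S_p}\omega_i|t_i|,\qquad\mu_p^2=\frac12\Big(B_p+\frac1P\Big).$$
By (5.9), $\sum_pB_p\le1$, and hence $\sum_p\mu_p^2\le1$.

Within a group we have $i^\gamma\le2\ell^\gamma$, so $Ni^\gamma|u_i||u_\ell|\le\sqrt2\,\omega_i\omega_\ell$. The left side of (5.5) is therefore at most
$$\sqrt2\,J^{2r+3}\sum_p\frac{B_p^2}{2\mu_p^2}\le\sqrt2\,J^{2r+3}.$$
Proposition 5.4 applies, with $\tau^{-2}\le1+2PJ^{-2r}\le C(1+\gamma J^{-2r}\log n)$. □

**Proof of Theorem 4.2.** (i) Set $J=N^{1/\kappa(b)}$ and $L=NJ^{-b}$. The definition of $\kappa(b)$ gives
$$\frac{J^{2r+1}}N\le J^{-2s},\qquad\frac{J^{2r+3}}{NL^\gamma}\le J^{-2s}.\tag{5.10}$$
Let $\eta=(L\sum_{i\le L}u_i^2)^{1/2}$, so that $\sum_{i\le L}|u_i|\le\eta$. We have
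$$\eta\le(L/N)^{1/2}\ \text{ under (W1)},\qquad\eta\le L/(\lambda N)\ \text{ under (W2)}.\tag{5.11}$$
In both cases $\eta\le CJ^{-s}$, which is at most $1/2$ for large $N$. The vector $\tilde u_i=u_i\mathbf 1_{\{i>L\}}$ satisfies
$$\sum_d\big|\langle\tilde u,w_d\rangle-\mathbf 1_{\{d=\nu\}}\big|\le\eta.$$
For $v=\tilde u/\langle\tilde u,w_\nu\rangle$, it follows from (5.10) that
$$Q_J(v)\le2\eta+2J^{r+1/2}N^{-1/2}+2J^{r+3/2}(NL^\gamma)^{-1/2}\le CJ^{-s}.$$

Under (W3), $u_i$ depends only on $i$ modulo $T$. In each residue class, spread the total of the $u_i$ evenly over the indices $i>n/2$. The resulting vector $v$ satisfies $\langle v,w_d\rangle=\langle u,w_d\rangle$ for all $d$. For large $n$ it also satisfies $|v_i|\le3|u_i|\mathbf 1_{\{i>n/2\}}$. Since $L=N\le n$, (5.10) again gives $Q_J(v)\le CJ^{-s}$.

In all three cases, Proposition 5.2 proves (i).

(ii) We use Proposition 5.4 with a single group and $\mu_1=1$, so that $\tau=1$.

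First let the weights be arbitrary, and take $\theta_d=J^{-s}$ for every $d$. Two choices are admissible.

- Take $J=n^{1/(2s+2r+1)}$, $y_i=J^{-s}$ and $t=0$. Then $|y|_2^2=J^{2r+1}$.
- Take $J=n^{(1+\gamma)/(2s+2r+3)}$, $y=0$ and $t_i=J^{-s}$. Since $N(\sum_i|u_i|)^2\le n$, the left side of (5.5) is at most $n^{1+\gamma}J^{-2s}=J^{2r+3}$.

Hence, for all weights,
$$R(\mathcal A_\gamma)\ge cn^{-2s/\kappa(0)}.\tag{5.12}$$
This settles (W3), where $N\asymp n$. Applied to the alternating weights, it also settles (W1) and (W2) when $\kappa(b)=2s+2r+1$.

Suppose now that $\kappa(b)>2s+2r+1$. Set
$$J=n^{1/\kappa(b)},\quad L=\lceil nJ^{-b}\rceil,\qquad\text{so that}\quad L\to\infty,\quad nL^\gamma\le CJ^{2s+2r+3}.\tag{5.13}$$
With $\zeta=J^{-s}$, use Family I for (W1) and Family II for (W2). In both cases $N\asymp n$.

Take $\theta_1=\zeta$, $\theta_2=\zeta-1$ and $y=0$. Then $t_i=\zeta-w(i)\in[-1,0]$. For $i>L$, either $t_i=0$ or $u_i=0$. By (5.7), (5.8) and (5.13), the left side of (5.5) is at most
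$$nL^\gamma\Big(\sum_{i\le L}|u_i|\Big)^2\le CnL^\gamma J^{-2s}\le CJ^{2r+3}.$$
Proposition 5.4 gives $R(\mathcal A_\gamma)\ge cJ^{-2s}$, which proves (ii). □

**Proof of Theorem 4.3.** *Upper bound.* We may suppose that $\gamma\le2$. Indeed, for $\gamma\ge2$ we have $\mathcal P_\gamma\subset\mathcal P_2$ and $\kappa(b)=2s+2r+1$. The case (W3) follows from (W2).

Set $J=N^{1/\kappa(b)}$ and $L=NJ^{-b}$, and define $\eta$ as before. Then (5.10) holds. With the present values of $b$, (5.11) gives $\eta\le CJ^{-s-r}$.

For $v=u$, only the last term of (5.2) remains to be bounded. By (2.3) and (5.10), the pairs with $i>L$ contribute at most $KJ^{2r+3}/(NL^\gamma)\le KJ^{-2s}$.

For the other pairs, the Cauchy–Schwarz inequality and Hardy's inequality [11, Theorem 326] give
$$\sum_{\ell<i\le L}|u_i||u_\ell|\,i^{-\gamma/2}\le L^{1-\gamma/2}\sum_{i\le L}|u_i|\,\frac1i\sum_{\ell\le i}|u_\ell|\le2L^{-\gamma/2}\eta^2.$$
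By Hölder's inequality and (2.3),
$$\begin{aligned}J^{2r+1}\sum_{\ell<i\le L}|u_i||u_\ell|c_{i,\ell}^{1/3}&\le J^{2r+1}\Big(\frac KN\Big)^{1/3}\big(2L^{-\gamma/2}\eta^2\big)^{2/3}\\&=C\Big(\frac{J^{2r+3}}{NL^\gamma}\Big)^{1/3}\big(J^{2r}\eta^2\big)^{2/3}\le CJ^{-2s}.\end{aligned}$$
This proves the upper bound.

*Lower bound.* Thanks to the alternating weights, the case (W2) follows from (W3). If $\kappa(b)=2s+2r+1$, the claim follows from (5.12) and $R_u\ge R$. Otherwise, take $J$ and $L$ as in (5.13).

We first find a set $S\subset\{1,\dots,L\}$ on which $u_i$ is constant and such that
$$\Big|\sum_{i\in S}u_i\Big|\asymp J^{-s-r}.\tag{5.14}$$
Under (W1), use Family I with $\zeta=J^{-s-r}$ and $S=\{1,\dots,L\}$. Under (W3), the identity $\sum_iu_i=1$ shows that $1/n\le u_i\le C/n$ on some residue class. Let $S$ consist of the members of that class up to $L$. In both cases (5.14) holds and $N\asymp n$.

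Put $D=\lceil J\rceil$. By (5.3), there is a constant $C_1\ge1$ such that $\|P_jG_\sigma^{(r)}\|_2\ge cJ^r$ for all $\sigma$ whenever $2^j\ge C_1J$.

Suppose first that $2^j\ge C_1J$. Take $f_d=f_0$ for all $d$. Apply Lemma 5.3 with one group, centred signs $\xi_k$, $\alpha_{i,k}=0$ and $\beta_i=\varepsilon_0\mathbf 1_S(i)$. By (5.13) and (5.14), the left side of (2.3) is at most
$$C\varepsilon_0^2\,nL^\gamma J^{-2s-2r-3}\le C\varepsilon_0^2.$$
The model therefore belongs to $\mathcal A_\gamma$ for a small constant $\varepsilon_0$. Integration by parts gives
$$\mathbb E(\hat f_{j,u}\mid\xi)-\mathbb E\hat f_{j,u}=\varepsilon_0\Big(\sum_{i\in S}u_i\Big)P_jG_\xi^{(r)}.$$
The integrated variance, and hence the MISE, is thus at least $cJ^{-2s}$.

Suppose next that $2^j<C_1J$. Now take $D=\lceil2C_1J\rceil$. Let the observations be independent, with all components equal to $f_0+c_1D^{-r-s}G_\sigma$. By (5.4), this model belongs to $\mathcal A_\gamma$. The $D$ functions $g_k^{(r)}$ are orthogonal and have equal norms, and $P_j$ has rank $2^j\le D/2$. Averaging over $\sigma$ therefore gives
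$$2^{-D}\sum_\sigma\|f_\nu^{(r)}-P_jf_\nu^{(r)}\|_2^2\ge c_1^2D^{-2r-2s}(D-2^j)\|g_0^{(r)}\|_2^2\ge cJ^{-2s}.$$
Since $\hat f_{j,u}$ lies in the range of $P_j$, its MISE is at least $cJ^{-2s}$ for some $\sigma$.

Every level is covered by one of these two cases, so $R_u(\mathcal A_\gamma)\ge cJ^{-2s}$. □

**Remark 5.5.** Families I and II depend on $n$, but a single infinite sequence of weights gives the same lower bounds along a subsequence. Indeed, the limits computed from (5.6) are unchanged if the first $o(L)$ values of $w$ are replaced by arbitrary numbers in $[\zeta,1/2]$. The proofs then apply as written, with the altered indices removed from $S$. It remains to choose sample sizes $n_1<n_2<\cdots$ with $n_{k-1}=o(L(n_k))$, keeping at each step the weights already defined.
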